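# Convergence of Max–Min Exponential Neural Network Operators on the Half-Line and Analytic Continuation of the Mellin Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Kantorovich-type max–min exponential neural network operators converge in the Mellin–Orlicz spaces $X_c^\eta$ over the whole half-line. For $c>0$, they converge for every $[0,1]$-valued member of the space only if the kernel has compact support. For the logistic and hyperbolic tangent activations, they converge to $F$ in $X_c^1$ if and only if the Mellin transform of $F$ continues analytically past the point $c$. In $X_c^p$, $1<p<\infty$, the same condition is equivalent to convergence along a set of logarithmic density one, although the error may tend to infinity along a set of upper natural density one. We characterize the Orlicz functions for which analytic continuation implies modular convergence, and those for which it implies convergence in logarithmic mean. We also find the exact class of convergence in $X_c^1$ for an arbitrary bell-shaped kernel.

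## 1 Introduction

Exponential sampling recovers a function on $\mathbb R_+=(0,\infty)$ from data at the nodes $e^{k/n}$. Butzer and Jansche [8, 9] founded its theory on the Mellin transform. The natural spaces of that theory carry a weight $z^c$, which selects the line $\operatorname{Re}s=c$ on which the transform is taken. Generalized exponential sampling series were introduced in [6] and studied in Mellin–Lebesgue spaces in [7]. Kantorovich and neural network (NN) versions appear in [1, 5].

Nonlinear NN operators arise when the sum is replaced by a maximum. For the resulting max-product operators in Orlicz spaces, see [10]. Aslan [3] also replaced the product by a minimum, and Aslan, De Marchi and Erb [4] proved $L^p$ convergence of the Kantorovich form of these max–min operators on bounded intervals. Yadav, Singh and Dai [16] obtained pointwise and uniform convergence of max–min operators on boxes and on all of $\mathbb R^r$.

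The work closest to ours is that of Pradhan and Soren [12], who introduced the max–min exponential NN operators. Durrmeyer variants are studied in [13]. The spaces $X_c^\eta$ are defined in [12] over $\mathbb R_+$ and for every $c$, but convergence is studied for $c=0$ on a compact interval $[a,b]$, where the weight plays no role. The integral estimates of [4, 12] grow with the interval. Letting $a\to0$ and $b\to\infty$ in the Kantorovich operator of [12] gives

$$
\mathfrak{MK}_n(F;z)=\bigvee_{k\in\mathbb Z}\left[n\int_{k/n}^{(k+1)/n}F(e^u)\,du\ \wedge\ \frac{\Psi_\delta(e^{-k}z^n)}{\bigvee_{j\in\mathbb Z}\Psi_\delta(e^{-j}z^n)}\right],\qquad z\in\mathbb R_+ . \tag{1}
$$

We ask: *for which $F\in X_c^\eta$ does $\mathfrak{MK}_nF$ converge to $F$ in $X_c^\eta$?* We know of no earlier treatment of this question.

The answer is governed by the singularities of the Mellin transform. For a kernel with exponential tails of rate $\beta$, the operator moves the right edge $\sigma$ of the Mellin strip according to the exact law

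$$
\frac1{\sigma(\mathfrak{MK}_nF)}=\frac1{\sigma(F)}+\frac1{\beta n}.
$$

Convergence therefore requires that $c$ not be a singular point. A second obstruction comes from narrow peaks of $F$, which the operator can widen by a factor of order $\log n$. We show that in $X_c^p$, $p>1$, this can destroy convergence, but only on a set of indices of logarithmic density zero.

Section 2 collects the notation and the classical facts that we use. Section 3 treats arbitrary kernels (Theorems 1 and 2). Section 4 treats kernels with exponential tails. It contains the law above (Theorem 3), two characterizations of Orlicz functions (Theorems 4 and 5) and the result for $X_c^p$ (Theorem 6). Section 5 gives examples.

## 2 Preliminaries

The symbols $\vee$ and $\wedge$ denote supremum and minimum. The letter $C$ denotes a positive constant that may change from line to line. Throughout, $c\ge0$.

Since (1) never exceeds $1$, we consider measurable functions $F:\mathbb R_+\to[0,1]$, and call them *admissible*. We always write

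$$
f(x)=F(e^x),\qquad g(x)=e^{cx}f(x),\qquad x\in\mathbb R .
$$

### 2.1 Mellin Orlicz space

Let $\eta$ be a convex $\varphi$-function, that is, a convex function $[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We often use $\eta(tu)\le t\eta(u)$ for $0\le t\le1$. Put

$$
I_\eta[G]=\int_0^\infty\eta(|G(z)|)\frac{dz}z,\qquad X_c^\eta=\{G:\ I_\eta[\lambda z^cG]<\infty\text{ for some }\lambda>0\}.
$$

This is a vector space. For $\eta(u)=u^p$ it is the Mellin–Lebesgue space $X_c^p$, with norm $I_\eta[z^cG]^{1/p}$. The error of approximation is

$$
E_n(\lambda)=I_\eta\big[\lambda z^c(\mathfrak{MK}_nF-F)\big].
$$

**Definition 1.** We say that $\mathfrak{MK}_nF\to F$ *modularly* if $E_n(\lambda)\to0$ for some $\lambda>0$. We say that $\mathfrak{MK}_nF\to F$ *in logarithmic mean* if, for some $\lambda>0$ and $n_0\ge2$,

$$
\lim_{N\to\infty}\frac1{\log N}\sum_{n=n_0}^N\frac{E_n(\lambda)}n=0 .
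$$

The *logarithmic density* of $D\subset\mathbb N$ is $\lim_N(\log N)^{-1}\sum_{n\in D,\,n\le N}1/n$. Its *upper natural density* is $\limsup_N\#(D\cap[1,N])/N$.

**Definition 2.** For admissible $F$, let

$$
\widehat F(s)=\int_0^\infty F(z)z^{s-1}dz=\int_{\mathbb R}f(x)e^{sx}dx .
$$

Let $\sigma(F)\in[0,\infty]$ be the supremum of the real $s>0$ for which this integral is finite, with $\sigma(F)=0$ if there are none. The Mellin transform $\widehat F$ is holomorphic in the strip $0<\operatorname{Re}s<\sigma(F)$.

**Lemma 1.** *Let $c>0$ and let $F\in X_c^\eta$ be admissible. Then $\sigma(F)\ge c$. Moreover, $\widehat F$ continues analytically to a neighbourhood of $s=c$ if and only if $\sigma(F)>c$.*

*Proof.* By Jensen's inequality the integrals $\int_j^{j+1}g$ are bounded in $j$. Hence $\sigma(F)\ge c$. The integral of $f(x)e^{sx}$ over $x<0$ is holomorphic for $\operatorname{Re}s>0$. To the integral over $x>0$ we apply Landau's theorem [15, Ch. II, §5]: the Laplace transform of a nonnegative function is singular at its abscissa of convergence, when that is finite. ∎

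In this situation we call $F$ *regular at $c$* if $\sigma(F)>c$.

### 2.2 Sigmoidal activation and centered bell kernel

Let $\delta$ be nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The kernel is defined by

$$
\phi(x)=\Psi_\delta(e^x)=\tfrac12[\delta(x+1)-\delta(x-1)] .
$$

Thus $0\le\phi\le\frac12$ and $\phi(x)\to0$ as $|x|\to\infty$. We assume only that $\phi$ is even, is nonincreasing on $[0,\infty)$, and satisfies $\phi(1)>0$. These properties hold in the setting of [12]. Put $A=1/\phi(1)$ and

$$
\rho(t)=\sup\big(\{0\}\cup\{s\ge0:\phi(s)>t\}\big),\qquad t>0 .
$$

The function $\rho$ is finite and nonincreasing, and

$$
|s|<\rho(t)\ \Longrightarrow\ \phi(s)>t\ \Longrightarrow\ |s|\le\rho(t). \tag{2}
$$

It is bounded exactly when $\phi$ has compact support. We use (2) to study the operator one level at a time. This view of max–min convolutions is familiar in mathematical morphology [2].

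## 3 Results for general kernels

### 3.1 Basic properties

Let $a_{n,k}$ and $b_{n,k}$ be the means of $f$ and $g$ over the cell $[k/n,(k+1)/n]$. Then $a_{n,k}\le e^{-ck/n}b_{n,k}$. Put

$$
K_nf(x)=\mathfrak{MK}_n(F;e^x),\qquad T_nf(x)=\bigvee_{k\in\mathbb Z}a_{n,k}\wedge\phi(nx-k).
$$

For $R>0$ let $U_R=(R,\infty)$ if $c>0$, and $U_R=\{|x|>R\}$ if $c=0$. Define

$$
\tau_n(\mu,R)=\int_{U_R}\eta\big(\mu e^{cx}T_nf(x)\big)\,dx .
$$

**Lemma 2.** *Let $F$ be admissible.*

(a) *$T_nf\le K_nf\le\min\{1,AT_nf\}$.*

(b) *$K_nf\to f$ almost everywhere.*

(c) *For fixed $\mu,R>0$ there are finite numbers $\varepsilon_n\to0$ such that*

$$
E_n(\mu/A)\le\tau_n(\mu,R)+\int_{U_R}\eta(\mu g)\,dx+\varepsilon_n .
$$

*Proof.* The denominator in (1) lies in $[\phi(1),1]$, which gives (a).

Let $x$ be a Lebesgue point of $f$ and fix $r\ge1$. Then $\max_{|nx-k|\le r}|a_{n,k}-f(x)|\to0$. An integer nearest to $nx$ has normalized weight $1$ in (1), and the indices with $|nx-k|>r$ have weight at most $A\phi(r)$. Hence all limit points of $K_nf(x)$ lie between $f(x)$ and $f(x)\vee A\phi(r)$. Letting $r\to\infty$ proves (b).

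For (c), use $|K_nf-f|\le AT_nf\vee f$ on $U_R$. On the complement of $U_R$, the integrand of $E_n(\mu/A)$ is at most $\eta(\mu e^{cx})$, which is integrable there. So (b) and dominated convergence apply. ∎

To prove modular convergence for $F\in X_c^\eta$, it is therefore enough to show that

$$
\lim_{R\to\infty}\limsup_{n\to\infty}\tau_n(\mu,R)=0\quad\text{for some }\mu>0. \tag{3}
$$

For convergence in logarithmic mean, it is enough to prove (3) with $\tau_n$ replaced by its logarithmic means.

### 3.2 Convergence on the whole space

**Theorem 1.** *The operators $\mathfrak{MK}_nF$ converge modularly to $F$ for every admissible $F\in X_c^\eta$ if and only if*

(a) *for $c>0$: the kernel $\phi$ has compact support;*

(b) *for $c=0$: there is $\ell\in(0,1]$ such that $\rho(t)\eta(\ell t)\le\eta(t)$ for $0<t\le1$.*

*Proof.* (a) Suppose that $\phi$ vanishes outside $[-r,r]$. Then $e^{cx}T_nf(x)\le e^{cr}\max_{|nx-k|\le r}b_{n,k}$. Replacing the maximum by a sum and using Jensen's inequality, we get

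$$
\tau_n(\mu,R)\le\frac{2r}n\sum_{k/n\ge R-r}\eta(\mu e^{cr}b_{n,k})\le2r\int_{R-r}^\infty\eta(\mu e^{cr}g)\,dx .
$$

This gives (3).

If the support is not compact, choose integers $0<j_1<j_2<\cdots$ with $\rho(e^{-cj_i})>i^2+1$, and let

$$
f=\sum_i2^{-i}e^{-cj_i}\mathbf 1_{[j_i,j_i+1)} .
$$

Then $g$ is bounded and integrable, so $F\in X_c^\eta$. On the interval $i^2\le n(x-j_i)\le i^2+1$, which has length $1/n$, the index $k=nj_i$ gives $e^{cx}T_nf(x)\ge2^{-i}e^{ci^2/n}$. This tends to infinity with $i$. Hence $\mathfrak{MK}_nF\notin X_c^\eta$ for every $n$.

(b) Assume the condition. Choose $\mu_0\in(0,1]$ with $\int\eta(\mu_0f)<\infty$, and let $\mu=\ell\mu_0/2$. Given $0<a\le1$, put $t_m=2^{-m-1}\mu_0a$. The set of $s$ with $2^{-m-1}a<a\wedge\phi(s)\le2^{-m}a$ has measure at most $2\rho(t_m)$. Therefore

$$
\int_{\mathbb R}\eta\big(\mu(a\wedge\phi(s))\big)ds\le2\sum_{m\ge0}\rho(t_m)\eta(\ell t_m)\le2\sum_{m\ge0}\eta(t_m)\le2\eta(\mu_0a). \tag{4}
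$$

For the indices with $|k/n|>R/2$, we sum (4) with $a=a_{n,k}$ and use Jensen's inequality. On $U_R$, the terms with $|k/n|\le R/2$ are all at most $\phi(nx/2)$, and we apply (4) with $a=1$. This gives

$$
\tau_n(\mu,R)\le2\int_{|x|>R/2-1}\eta(\mu_0f)\,dx+\frac4n\eta(\mu_0),
$$

and (3) follows.

Suppose now that the condition fails. If $\rho(t)\eta(\ell t)>\eta(t)$, then $\rho(t)>1/\ell$, so these $t$ tend to $0$ with $\ell$. We can thus choose $t_i\in(0,1]$ with

$$
\eta(t_i)\le2^{-i},\qquad\rho(t_i)\eta(4^{-i}t_i)>\eta(t_i).
$$

For each $i$, let $f=t_i$ on $M_i=\lfloor2^{-i}/\eta(t_i)\rfloor$ intervals $[j,j+1)$ with $j\in\mathbb Z$. Place them so that all the enlarged intervals $(j-\rho(t_i),j+1)$ are disjoint, and let $f=0$ elsewhere. Then $\int\eta(f)\le1$. On $(j-\rho(t_i)/n,j)$ we have $f=0$ and $K_nf\ge t_i$. Hence, for all $n$ and $\lambda$,

$$
E_n(\lambda)\ge\frac1n\sum_iM_i\rho(t_i)\eta(\lambda t_i)\ge\frac\lambda n\sum_{i:\,4^{-i}\le\lambda}4^iM_i\eta(t_i)=\infty . \qquad∎
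$$

**Remark 1.** If $\eta(2u)\le C\eta(u)$ for all $u$, the condition in (b) forces $\rho$ to be bounded. So in the spaces $X_c^p$, compact support is necessary even when $c=0$.

### 3.3 The class of convergence in $X_c^1$

Put

$$
m_j=\int_j^{j+1}f\,dx,\qquad\Phi_\varepsilon(u)=\int_0^ue^{\varepsilon\rho(t)}dt\in[0,\infty].
$$

**Theorem 2.** *Let $c>0$ and let $F\in X_c^1$ be admissible. The following are equivalent.*

(a) *$\mathfrak{MK}_nF\to F$ in $X_c^1$.*

(b) *$\mathfrak{MK}_nF\in X_c^1$ for at least one $n$.*

(c) *$\sum_{j\in\mathbb Z}e^{cj}\Phi_\varepsilon(m_j)<\infty$ for some $\varepsilon>0$.*

*Proof.* Clearly (a) implies (b). Let $\nu$ be the measure $e^{cx}dx$.

Assume (b). For $0<t<\phi(1)$ we have $\rho(t)\ge1$. The set $Z_t=\{k:a_{n,k}>t\}$ is bounded above, because $a_{n,k}\le Cne^{-ck/n}$. If it is nonempty, let $k^*$ be its largest element. By (2), $T_nf(x)>t$ whenever $\rho(t)-1<nx-k^*<\rho(t)$. Summing a geometric series, we obtain

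$$
\nu\{T_nf>t\}\ge\frac1ne^{c(k^*+\rho(t)-1)/n}\ge\frac1{C_n}e^{c\rho(t)/n}\sum_{k\in Z_t}e^{ck/n},
$$

with $C_n$ independent of $t$. Integration over $0<t<\phi(1)$ gives

$$
\sum_ke^{ck/n}\,\Phi_{c/n}\big(a_{n,k}\wedge\phi(1)\big)<\infty .
$$

Since $\rho$ is nonincreasing, $\Phi_\varepsilon(a)\le A\Phi_\varepsilon(a/A)\le A\Phi_\varepsilon(a\wedge\phi(1))$ for $0\le a\le1$. Also $m_j\le a_{n,k}$ for some $k$ with $nj\le k<n(j+1)$. Thus (c) holds with $\varepsilon=c/n$.

Assume (c), and let $n\ge2c/\varepsilon$. By (2),

$$
\tau_n(1,R)\le\sum_k\int_0^{a_{n,k}}\nu\{x>R:|nx-k|\le\rho(t)\}\,dt .
$$

For $nj\le k<n(j+1)$, the integrand is at most $\frac{2\rho(t)}ne^{c(j+1)+c\rho(t)/n}$, and it vanishes unless $j+1+\rho(t)>R$. So it is at most $\frac Cne^{cj}h_{j,R}(t)$, where

$$
h_{j,R}(t)=e^{\varepsilon\rho(t)}\mathbf 1_{\{j+1+\rho(t)>R\}}
$$

and $C$ depends only on $c$ and $\varepsilon$. The function $h_{j,R}$ is nonincreasing, so its primitive is concave. Since $m_j$ is the average of the $n$ numbers $a_{n,k}$ in question,

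$$
\tau_n(1,R)\le C\sum_je^{cj}\int_0^{m_j}h_{j,R}(t)\,dt .
$$

The right side does not depend on $n$. It tends to $0$ as $R\to\infty$, by (c) and dominated convergence. This proves (3), and hence (a). ∎

Condition (c) can be read as a smoothness condition on the Mellin transform.

**Corollary 1.** *Let $\alpha\ge1$, and suppose that $s^{-\alpha}\log(1/\phi(s))$ lies between two positive constants for large $s$. Then the statements of Theorem 2 are also equivalent to each of the following.*

(d) *$\int g(x)\exp(\varepsilon|x|^{1/\alpha})\,dx<\infty$ for some $\varepsilon>0$.*

(e) *The function $h(y)=\widehat F(c+\mathrm iy)$ is of Gevrey class $\alpha$. That is, it is smooth and $\sup|h^{(m)}|\le C^{m+1}(m!)^\alpha$ for all $m\ge0$.*

*Proof.* Put $\gamma=1/\alpha$. For small $t$, the function $\rho(t)$ is comparable to $(\log(1/t))^\gamma$. Hence $e^{\varepsilon\rho(t)}\le Ct^{-1/2}$ on $(0,1]$ if $\varepsilon$ is small. For small $\varepsilon$, the terms $j\le0$ in (c) and the range $x\le0$ in (d) thus give finite contributions.

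Since $m_j\le Ce^{-cj}$, for large $j$ with $m_j>0$ we have

$$
\Phi_\varepsilon(m_j)\ge m_je^{\varepsilon\rho(m_j)}\ge m_je^{\varepsilon j^\gamma/C}.
$$

Splitting the integral that defines $\Phi_\varepsilon$ at $t=e^{-4cj}$ gives

$$
\Phi_\varepsilon(m_j)\le Ce^{-2cj}+m_je^{C\varepsilon j^\gamma}.
$$

The constants in the exponents do not depend on $\varepsilon$. Thus (c) and (d) are equivalent.

The equivalence of (d) and (e) is a standard moment argument. If (d) holds, then $\int|x|^mg\le C^{m+1}(m!)^\alpha$, which gives (e). Conversely, a finite positive measure whose characteristic function has a derivative of order $2m$ at $0$ has a finite moment of that order, equal to the modulus of the derivative [11, §2.3]. So (e) gives

$$
\int_{|x|>y}g\le C\big(C(2m)^\alpha/y\big)^{2m}.
$$

Taking $m=\lfloor\frac12(y/(eC))^\gamma\rfloor$ bounds the tail by a multiple of $\exp(-(y/(eC))^\gamma)$, and (d) follows. ∎

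**Remark 2.** By (2), $\phi(s)e^{\varepsilon s}\le\Phi_\varepsilon(1)$ for $s\geq 0$. If $\phi$ does not decay at some exponential rate, then $\Phi_\varepsilon(u)=\infty$ for all $\varepsilon,u>0$. In that case only the zero function satisfies the statements of Theorem 2.

## 4 Results for kernels with exponential tails

In this section $c>0$, and we assume that for some $\beta>0$ and $B\ge1$,

$$
B^{-1}e^{-\beta|s|}\le\phi(s)\le Be^{-\beta|s|},\qquad s\in\mathbb R. \tag{5}
$$

### 4.1 Action on the Mellin strip

**Theorem 3.** *Let $F$ be admissible and not almost everywhere zero. With the conventions $1/0=\infty$ and $1/\infty=0$, for every $n$ we have*

$$
\frac1{\sigma(\mathfrak{MK}_nF)}=\frac1{\sigma(F)}+\frac1{\beta n}. \tag{6}
$$

*Suppose also that $F\in X_c^\eta$. If $F$ is regular at $c$, then $\mathfrak{MK}_nF\in X_c^\eta$ for all large $n$. Otherwise $\mathfrak{MK}_nF\in X_c^\eta$ for no $n$.*

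*Proof.* In this proof constants may depend on $n$. Let $0<s<\sigma(F)$, so that $a_{n,k}\le Ce^{-sk/n}$ for all $k$. Put $\theta=\beta n/(s+\beta n)$, so that $\theta s/n=(1-\theta)\beta$. Since $u\wedge v\le u^\theta v^{1-\theta}$,

$$
a_{n,k}\wedge\phi(nx-k)\le Ce^{-\theta sk/n-(1-\theta)\beta(nx-k)}=Ce^{-\theta sx}. \tag{7}
$$

As $1/(\theta s)=1/s+1/(\beta n)$, this proves the inequality $\le$ in (6).

Now let $0<q<\sigma(\mathfrak{MK}_nF)$. Some $a_{n,k}$ is positive, so $T_nf(x)\ge C^{-1}e^{-\beta nx}$ for large $x$. Hence $q<\beta n$. For any $k$ with $a=a_{n,k}>0$, we have $T_nf\ge ae^{-\beta}/B$ on the interval

$$
0\le nx-k-\beta^{-1}\log(1/a)\le1 .
$$

Since $\int e^{qx}T_nf<\infty$, it follows that $a_{n,k}^{1-q/(\beta n)}e^{qk/n}$ is bounded in $k$. Therefore $\sigma(F)\ge(1/q-1/(\beta n))^{-1}$, which proves the inequality $\ge$.

If $\mathfrak{MK}_nF\in X_c^\eta$, then $\sigma(\mathfrak{MK}_nF)\ge c$ by Lemma 1, and $\sigma(F)>c$ by (6). Conversely, if $c<s<\sigma(F)$, then $\theta s>c$ for large $n$. By (7) and Lemma 2(a), $e^{cx}K_nf$ is then bounded and integrable. ∎

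**Remark 3.** This loss is caused by the minimum. For $n\ge2c/\beta$, (5) gives

$$
e^{cx}\sum_ka_{n,k}\phi(nx-k)\le B\sum_kb_{n,k}e^{-\beta|nx-k|/2}.
$$

By Jensen's inequality, the linear and max-product operators with the same kernel are therefore uniformly bounded on $X_c^p$ for these $n$.

### 4.2 Upper and lower estimates

**Lemma 3.** *Let $F\in X_c^\eta$ be admissible and regular at $c$. Choose $\kappa>0$ with $\int ge^{\kappa x}dx<\infty$, and put $L=2c/\beta$ and $\Lambda=4/\kappa$. Define*

$$
S_n(x)=\mathbf 1_{[1,\Lambda\log n]}(x)\,\max\{b_{n,k}:|nx-k|\le Lx\},
$$

*where an empty maximum is $0$. There are $C,\omega>0$ and $n_0\ge2$ such that, for all $n\ge n_0$, we have $L\Lambda\log n\le n$ and*

$$
e^{cx}T_nf(x)\le Ce^{-\omega x}\vee e^cS_n(x),\qquad x\ge1. \tag{8}
$$

*Moreover, for these $n$, for $R\ge2$ and for every convex $\varphi$-function $\zeta$,*

$$
\int_R^\infty\zeta(S_n)\,dx\le2L\int_{R-1}^\infty(y+1)\,\zeta(g(y))\,dy. \tag{9}
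$$

*Proof.* Choose $n_0$ so that $L\Lambda\log n\le n$ and $(c+\kappa)(1-L/n)\ge c+\kappa/2$ for $n\ge n_0$. Fix $x\ge1$ and $k$. There are three cases.

- If $|nx-k|>Lx$, then $e^{cx}\phi(nx-k)\le Be^{-cx}$.
- If $|nx-k|\le Lx$ and $x>\Lambda\log n$, then $k/n\ge(1-L/n)x$ and $n<e^{\kappa x/4}$. From $a_{n,k}\le Cne^{-(c+\kappa)k/n}$ we get $e^{cx}a_{n,k}\le Ce^{-\kappa x/4}$.
- If $|nx-k|\le Lx$ and $x\le\Lambda\log n$, then $|x-k/n|\le1$, so $e^{cx}a_{n,k}\le e^cb_{n,k}$.

This proves (8).

An index $k$ enters $S_n(x)$ only if $|x-k/n|\le1$. For $x>R$ this forces $k/n\ge R-1$, and the set of such $x$ has measure at most $2L(k/n+1)/n$. Sum over $k$ and apply Jensen's inequality on each cell to obtain (9). ∎

The next lemma produces all the counterexamples of this section.

**Lemma 4.** *Let $N_i\to\infty$ be integers and let $H_i>0$. Suppose that $\eta(H_i)/N_i\to0$, and that $H_i\le N_i^{1-\theta}$ for a fixed $\theta>0$ and all large $i$. Then there is an admissible $F\in X_c^\eta$, regular at $c$ and with $f$ uniformly continuous, which has the following property. For infinitely many $i$, the pair $(N,H)=(N_i,H_i)$ satisfies*

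$$
E_n(\lambda)\ge\frac{\log N}{2\beta n}\ \eta\Big(\frac{\lambda H}B\min\Big\{1,\frac nN\Big\}\Big)\qquad\text{for all }\lambda>0\text{ and }n\le\frac{N\log N}{4\beta}. \tag{10}
$$

*Proof.* To each pair associate $j=\lceil(2/c)\log N\rceil$ and $v=He^{-cj}$. For large $i$ we have $v\le1/N$. Consider the trapezoid that equals $v$ on $[j,j+1/N]$, vanishes outside $[j-1/N,j+2/N]$, and is linear on the two remaining intervals.

Pass to a subsequence of large indices along which $\sum\eta(H_i)/N_i$ and $\sum N_i^{-\theta/2}$ converge and the intervals $[j-1,\,j+2+\beta^{-1}\log N]$ are disjoint. Let $f$ be the sum of the corresponding trapezoids. It is continuous and vanishes at infinity.

On each trapezoid $g\le e^{2c}H$, so

$$
\int\eta(e^{-2c}g)\le3\sum\eta(H_i)/N_i<\infty .
$$

With $\kappa=c\theta/4$, each trapezoid contributes at most $C(H/N)N^{2\kappa/c}\le CN^{-\theta/2}$ to $\int ge^{\kappa x}$. Thus $F\in X_c^\eta$ and $F$ is regular at $c$.

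We have $a_{n,nj}\ge v\min\{1,n/N\}$. On the interval

$$
j+\frac2N\le x\le j+\frac{\log N}{\beta n}
$$

we have $f(x)=0$ and $\phi(nx-nj)\ge1/(BN)\ge v/B$. Hence $e^{cx}K_nf(x)\ge(H/B)\min\{1,n/N\}$ there. For the stated $n$, this interval has length at least $(\log N)/(2\beta n)$, and (10) follows. ∎

### 4.3 Convergence results in Mellin Orlicz space

**Theorem 4.** *The operators $\mathfrak{MK}_nF$ converge modularly to $F$ for every admissible $F\in X_c^\eta$ that is regular at $c$ if and only if, for each $\varepsilon>0$, there is $C\geq 1$ such that*

$$
\eta(u)\log\eta(u)\le\eta(Cu)+u^{1+\varepsilon},\qquad u\ge1. \tag{H1}
$$

*Proof. Sufficiency.* Take $\kappa$ as in Lemma 3. By (8) and (9), condition (3) follows once we show that

$$
\int_1^\infty y\,\eta(\mu g(y))\,dy<\infty\quad\text{for some }\mu\in(0,1].
$$

Put $u=\mu g(y)$, so that $u\le e^{cy}$. We may assume $y$ is so large that $e^{\kappa y/2}\ge\eta(1)$.

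If $\eta(u)\le ue^{\kappa y/2}$, then $y\eta(u)\le\frac2\kappa g(y)e^{\kappa y}$. Otherwise $u>1$ by convexity, and $y<\frac2\kappa\log\eta(u)$. In that case (H1) with $\varepsilon=\kappa/c$ gives

$$
y\,\eta(u)\le\tfrac2\kappa\big[\eta(C\mu g(y))+g(y)e^{\kappa y}\big].
$$

Both bounds are integrable when $\mu$ is small.

*Necessity.* If (H1) fails for some $\varepsilon$, there are $u_i\ge1$ with

$$
\eta(u_i)\log\eta(u_i)>\eta(i^3u_i)+u_i^{1+\varepsilon}. \tag{11}
$$

Put $H_i=iu_i$ and $N_i=\lceil i\,\eta(H_i)\rceil$, so that $\eta(H_i)/N_i\le1/i$. By (11) and convexity,

$$
\log N_i\ge\log\eta(u_i)>i^3,\qquad u_i^{1+\varepsilon}\le N_i\log N_i .
$$

Hence $H_i\le N_i^{1-\theta}$ for large $i$, with $\theta=\varepsilon/(2+2\varepsilon)$. Also $N_i\le2i\,\eta(H_i)$, so

$$
\eta(i^3u_i)\ge i^2\eta(H_i)\ge iN_i/2. \tag{12}
$$

Let $F$ be given by Lemma 4, and fix $\lambda>0$. For the large indices $i\ge B/\lambda$ supplied by the lemma, (10)–(12) give

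$$
E_{N_i}(\lambda)\ge\frac{\eta(u_i)\log\eta(u_i)}{2\beta N_i}\ge\frac i{4\beta}.
$$

So modular convergence fails. ∎

The powers $u^p$ with $p>1$ do not satisfy (H1). The loss comes from the factor $y+1$ in (9), and the next theorem shows that averaging over $n$ removes it. Put

$$
\eta^\#(u)=u\int_1^u\frac{\eta(t)}{t^2}\,dt,\qquad u\ge1 .
$$

**Theorem 5.** *The operators $\mathfrak{MK}_nF$ converge to $F$ in logarithmic mean for every admissible $F\in X_c^\eta$ that is regular at $c$ if and only if, for each $\varepsilon>0$, there is $C\geq 1$ such that*

$$
\eta^\#(u)\le\eta(Cu)+u^{1+\varepsilon},\qquad u\ge1. \tag{H2}
$$

*Proof. Sufficiency.* We use the notation of Lemma 3 and a decomposition of Calderón–Zygmund type. Fix $R\ge2$ and $0<\mu\le\frac12$, and put $h=\mu g\mathbf 1_{[R-1,\infty)}$. This function is integrable.

For $t\ge1$, let $\Omega_t$ be the union of the bounded open intervals on which the mean of $h$ exceeds $t$. The Hardy–Littlewood weak type inequality [14, Ch. I], applied to $h\mathbf 1_{\{h>t/2\}}$, gives

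$$
|\Omega_t|\le\frac{C_0}t\int_{\{h>t/2\}}h\,dy \tag{13}
$$

with an absolute constant $C_0$. Let $J$ run over the components of $\Omega_t$.

Let $n_0\le n\le N$, and suppose that $x>R$ and $\mu S_n(x)>t$. A cell that realizes the maximum in $S_n(x)$ lies in $[R-1,\infty)$, and the mean of $h$ over it exceeds $t$. Its interior therefore lies in a component $J$ with $|J|\ge1/n$. The distance from $x$ to $J$ is at most $Lx/n\le L\Lambda(\log N)/n$. Hence

$$
|\{x>R:\mu S_n(x)>t\}|\le|\Omega_t|+\frac{2L\Lambda\log N}n\,\#\{J:|J|\ge1/n\}.
$$

We multiply by $1/n$ and sum over $n$, interchanging the sums over $n$ and $J$. Since $\sum_{n=2}^N1/n\le\log N$ and $\sum_{n\ge1/|J|}n^{-2}\le2|J|$, we obtain

$$
\frac1{\log N}\sum_{n=n_0}^N\frac1n\,|\{x>R:\mu S_n(x)>t\}|\le(1+4L\Lambda)\,|\Omega_t|. \tag{14}
$$

For $v\ge0$ we have $\eta(v)\le\eta(1)v+\int_1^\infty\mathbf 1_{\{v>t\}}d\eta(t)$. We apply this to $v=\mu S_n(x)$, using (9) with $\zeta(u)=u$ for the first term and (14) for the second. This yields

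$$
\frac1{\log N}\sum_{n=n_0}^N\frac1n\int_R^\infty\eta(\mu S_n)\,dx\le C\int_{R-1}^\infty(y+1)g\,dy+C\int_1^\infty|\Omega_t|\,d\eta(t), \tag{15}
$$

with $C$ independent of $N$ and $R$.

Integration by parts gives $u\int_1^ut^{-1}d\eta(t)\le\eta(u)+\eta^\#(u)$. Let $C_1$ be the constant in (H2) for $\varepsilon=\kappa/c$. By (13), Tonelli's theorem and the bound $2h\le g\le e^{cy}$,

$$
\int_1^\infty|\Omega_t|\,d\eta(t)\le\frac{C_0}2\int_{\{2h>1\}}\big[\eta(2h)+\eta^\#(2h)\big]dy\le C_0\int_{R-1}^\infty\big[\eta(2C_1\mu g)+ge^{\kappa y}\big]dy .
$$

For small $\mu$, the right side of (15) therefore tends to $0$ as $R\to\infty$. By (8), the logarithmic means of $\tau_n(\mu e^{-c},R)$ then tend to $0$ as $R\to\infty$, uniformly in $N$. Lemma 2(c) gives the conclusion.

*Necessity.* If (H2) fails for some $\varepsilon$, choose $u_i\ge1$ with

$$
\eta^\#(u_i)>\eta(i^3u_i)+u_i^{1+\varepsilon}.
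$$

Convexity gives $\eta^\#(u)\le\eta(u)\log u$. Hence $\log u_i>i^3$, and $\eta(u_i)\ge u_i^{1+\varepsilon}/\log u_i\ge u_i$ for large $i$. So (11) holds for large $i$.

Define $H_i$, $N_i$ and $F$ as in the proof of Theorem 4, and note that $N_i/u_i\ge i^2$ for large $i$. Fix $\lambda>0$ and $n_0\ge2$. For a large index $i$ supplied by Lemma 4, write $u=u_i$ and $N=N_i$. By (10) and (12),

$$
\frac1{\log N}\sum_{n=n_0}^N\frac{E_n(\lambda)}n\ge\frac1{2\beta}\sum_{n=n_0}^N\frac{\eta(un/N)}{n^2}\ge\frac1{8\beta}\int_{N/u}^N\frac{\eta(us/N)}{s^2}\,ds=\frac{\eta^\#(u)}{8\beta N}\ge\frac i{16\beta}.
$$

In the second step we used $s^{-2}\le4n^{-2}$ for $n-1\le s\le n$. Thus the logarithmic means are unbounded. ∎

### 4.4 Convergence results in Mellin Lebesgue space

**Theorem 6.** *Assume (5). Let $c>0$ and $1\le p<\infty$, and let $F\in X_c^p$ be admissible. The following are equivalent.*

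(a) *$\widehat F$ continues analytically from $0<\operatorname{Re}s<c$ to a neighbourhood of $s=c$.*

(b) *$\mathfrak{MK}_nF\in X_c^p$ for at least one $n$.*

(c) *$\mathfrak{MK}_nF\to F$ in $X_c^p$ along a set of logarithmic density one.*

*For $p=1$, these statements are equivalent to convergence of the whole sequence. For each $p>1$, there is an $F$ that satisfies them, with $f$ uniformly continuous, such that $\|\mathfrak{MK}_nF-F\|_{X_c^p}\to\infty$ along a set of upper natural density one.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Theorem 3 and Lemma 1. For $p=1$, the function $\eta(u)=u$ satisfies (H1), so (a) implies convergence of the whole sequence by Theorem 4.

Let $p>1$ and assume (a). Since $\eta^\#(u)\le u^p/(p-1)$, Theorem 5 applies, and by homogeneity we may take $\lambda=1$. We finish with the classical argument of Koopman and von Neumann. The sets $D_m=\{n:E_n(1)>1/m\}$ increase with $m$ and have logarithmic density zero. Choose $M_1<M_2<\cdots$ so that

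$$
\sum_{n\in D_m,\ n\le N}\frac1n\le\frac{\log N}m\qquad\text{for }N\ge M_m .
$$

Then $D=\bigcup_m\big(D_m\cap[M_m,M_{m+1})\big)$ has logarithmic density zero, and $E_n(1)\to0$ outside $D$. This proves (c).

For the last assertion, apply Lemma 4 with $N_i=2^i$ and $H_i^p=N_i/\sqrt{\log N_i}$. For infinitely many $N=N_i$, (10) gives

$$
E_n(1)\ge\frac{(\log N)^{1/4}}{2\beta B^p}\qquad\text{for all }N\le n\le N(\log N)^{1/4}.
$$

The union of these ranges has upper natural density one. ∎

## 5 Examples of Activation Functions

The logistic kernel is

$$
\Psi_\delta(z)=\frac{(e^2-1)z}{2(z+e)(ez+1)},
$$

so (5) holds with $\beta=1$. For $\delta(x)=\frac12(1+\tanh x)$, it holds with $\beta=2$. The ramp and three-level kernels of [12] have compact support. If $\delta$ is the standard Gaussian distribution function, then $\log(1/\phi(s))\sim s^2/2$.

**Table 1.** Admissible $F\in X_c^1$, $c>0$, for which $\mathfrak{MK}_nF\to F$ in $X_c^1$.

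| Activation | Exact class of convergence | Reference |
|---|---|---|
| Ramp, three-level | all $F$ | Theorem 1 |
| Gaussian | $\widehat F(c+\mathrm iy)$ is of Gevrey class $2$ | Corollary 1 |
| Logistic, hyperbolic tangent | $\widehat F$ is analytic at $c$ | Theorem 6 |
| Any whose kernel lacks exponential decay | $F=0$ almost everywhere | Remark 2 |

**Example 1.** Let $F(z)=e^{-c}$ for $z\le e$, and $F(z)=z^{-c}(\log z)^{-2}$ for $z\ge e$. Then $g$ is bounded and integrable, so $F$ belongs to every $X_c^\eta$. With the ramp kernel, the operators converge modularly in each of these spaces. However $\sigma(F)=c$, so with the logistic kernel no approximant belongs to any of them.

**Example 2.** The functions $u$ and $u\log(e+u)$ satisfy (H1) because of the term $u^{1+\varepsilon}$. The functions $\exp(u^\alpha)-1$, $\alpha\ge1$, satisfy it because $\eta(u)^2\le\eta(2u)$. For the logistic kernel, regularity at $c$ is thus equivalent to modular convergence at both ends of the usual Orlicz scale. The powers $u^p$, $1<p<\infty$, which lie between these ends, satisfy only (H2).

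**Example 3.** Condition (H2) can also fail. Let $v_i=2^{2^i}$ for $i\ge0$, and let $\eta'=1$ on $(0,v_0)$ and $\eta'=v_i$ on $(v_i,v_{i+1})$. At $u=v_i^{3/2}$, for any fixed $C$ and large $i$, we have

$$
\eta(Cu)\le Cu^{5/3},\qquad\eta^\#(u)\ge\tfrac12u^{5/3}\log\big(\tfrac12v_i^{1/2}\big).
$$

So (H2) fails with $\varepsilon=\frac12$.

## 6 Conclusions

On a compact interval, the tail of the activation function affects only the speed of max–min approximation. On the half-line it decides which functions can be approximated, and Theorem 2 identifies them in $X_c^1$ for every bell-shaped kernel. For the logistic and hyperbolic tangent kernels, the deciding property is analyticity of the Mellin transform at $c$. This property guarantees modular convergence exactly under (H1), and convergence in logarithmic mean exactly under (H2). In $X_c^p$ with $1<p<\infty$ it gives convergence outside a set of logarithmic density zero, and logarithmic density cannot be replaced by natural density.
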